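# Fair $k$-Center Below Factor Three: Near-Quadratic Lower Bounds and Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair $k$-center problem, a dataset is summarized by $k$ of its points. A prescribed minimum number must come from each of several groups, and the largest distance from a data point to the summary is to be minimized. Gadekar, Gionis and Thejaswi gave deterministic $3$-approximations for disjoint and for intersecting groups, the former in near-linear time, and asked whether the factor can be improved. Without fairness constraints, factor $2$ is attainable deterministically in time $O(nk)$.

We prove, with no complexity assumption, that any deterministic improvement must evaluate almost quadratically many distances. For fixed $k$, any factor below $3$ requires $\Omega(n^{2-1/\lfloor k/2\rfloor})$ distance queries with two disjoint groups ($k\ge4$), and $\Omega(n^{2-1/(k-1)})$ with intersecting groups ($k\ge3$). Factor $3$ needs only $kn$. The bounds are nearly tight: we give a deterministic $(2+\epsilon)$-approximation with $O(n^{2-1/k}\log^{1/k}n)$ queries, and we show that for $k=2$ the exponent is exactly $3/2$. The barrier is specific to determinism, since a randomized algorithm reaches factor $2$ with $O(kn\log^2n)$ expected queries.

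**Keywords:** Algorithmic fairness · Fair clustering · Query complexity

## 1 Introduction

A summary of a large dataset should be cheap to compute and should represent the groups in the data. Suppose that we want ten representative articles from a news archive, with some from each region and some from each type of publisher. Comparing two articles is expensive, and comparing all pairs is out of the question. The quality of the summary therefore depends on what can be learned from a small part of the distance matrix.

Without group constraints this is the *$k$-center problem*, and $k$ rows of the matrix give a deterministic $2$-approximation [11]. With them it is the *fair $k$-center problem* [13], for which fast algorithms achieve factor $3$ [12]. Gadekar, Gionis and Thejaswi [9] obtain factor $3$ for the more general fair $k$-supplier problem. Their algorithm runs in near-linear time for disjoint groups and in fixed-parameter time for intersecting groups. They show that $3$ is optimal for the supplier problem under standard assumptions. For fair $k$-center their lower bound is only $2$, and they ask whether $3$ can be improved in time $f(k,t)\cdot\mathrm{poly}(n)$, where $t$ is the number of groups.

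Beating $3$ is NP-hard when $k$ is part of the input [7, 16]. This says nothing about a summary of fixed size, where the main concern is the dependence on $n$. In that regime, to our knowledge, even a deterministic linear-time $2$-approximation had not been excluded.

**Our contributions.** We determine, almost exactly, how many distances must be evaluated to beat factor $3$. Table 1 lists the bounds.

- For two disjoint groups, no deterministic algorithm with running time $f(k)\cdot n^{2-\delta}$ achieves a factor below $3$, for any $f$ and any $\delta>0$. Thus the factor of [9] is optimal for fair $k$-center among all such algorithms.
- For intersecting groups and any fixed factor strictly between $2$ and $3$, the exponent of the deterministic query complexity lies between $2-\frac1{k-1}$ and $2-\frac1k$. For $k=2$ it equals $3/2$.
- A randomized algorithm achieves factor $2$ with near-linearly many queries. Fairness constraints therefore create an almost quadratic gap between deterministic and randomized query complexity at these factors.

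*Table 1: Distance queries needed for a fixed approximation factor in $(2,3)$, with $k$ fixed.*

| Setting | Known results | Our results |
|---|---|---|
| Deterministic, two disjoint groups, $k\ge4$ | $\Omega(n)$ | $\Omega(n^{2-1/\lfloor k/2\rfloor})$ [Theorem 1] |
| Deterministic, intersecting groups, $k\ge3$ | $\Omega(n)$ | $\Omega(n^{2-1/(k-1)})$ [Theorem 2] |
| Deterministic, two disjoint groups, $k=2,3$ | $\Omega(n)$ | $\Omega(n^{3/2})$ [Theorem 3] |
| Deterministic, any groups, $k\ge2$ | $O(n^2)$ | $O(n^{2-1/k}\log^{1/k}n)$ [Theorem 4] |
| Randomized, any groups | $O(n^2)$ | $O(n\log^2n)$ [Theorem 5] |

**Our techniques.** The lower bounds use metrics with three layers arranged in a cycle, in which the triangle inequality forbids just one kind of triangle. For disjoint groups, an adversary answers according to the order in which points have become heavily queried. A forbidden triangle would be a cycle in this order. Half of the centers stay hidden in one layer and half in another. For intersecting groups, we use the constraints to tie $k-1$ centers to the remaining one, so that all $k-1$ can be hidden in the same layer.

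For the upper bounds, we compute a small set of points that covers the data within essentially the optimal radius, and then choose the feasible solution closest to that set.

**Roadmap.** Section 2 defines the problem and the model. Section 3 proves the lower bounds and Section 4 gives the algorithms. Section 5 discusses related work, and Section 6 concludes.

## 2 Problem definition

**Definition 1 (The fair $k$-center problem).** An instance consists of a metric space $(U,d)$ with $|U|=n$, groups $G_1,\dots,G_t$ whose union is $U$, integer requirements $\alpha_1,\dots,\alpha_t\ge0$, and an integer $k\ge1$. A nonempty set $S\subseteq U$ is *feasible* if $|S|\le k$ and $|S\cap G_i|\ge\alpha_i$ for all $i$. Its *cost* is $\max_{u\in U}d(u,S)$. We assume that a feasible set exists, and write $\mathrm{OPT}$ for the least cost of one.

This is the problem of [9] in which every point is both a client and a facility. An algorithm is given everything except $d$. A *query* reveals one distance, and no pair is queried twice. The *row* of $u$ is the list of all distances from $u$. Only queries are counted, so our lower bounds also apply to running time. Logarithms are to base $2$, and $n\ge2$.

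**Remark 1.** The *gap problem* is to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=3$. An algorithm with a factor below $3$ solves it with $kn$ extra queries, by checking whether its output has cost less than $3$. Each of our lower bounds is proved for the gap problem.

All upper bounds use the following form of the two-phase approach of [9].

**Lemma 1.** *If every point is within distance $r$ of a set $H\subseteq U$, then the rows of $H$ determine a feasible set of cost at most $r+\mathrm{OPT}$.*

*Proof.* Choose a feasible $S$ minimizing $\max_{v\in H}d(v,S)$. This minimum is at most $\mathrm{OPT}$, and the triangle inequality gives the claim. ∎

The $k$ points chosen by farthest-first traversal satisfy $r\le2\,\mathrm{OPT}$ [11]. Hence factor $3$ needs only $kn$ queries, whether or not the groups intersect.

## 3 Lower bounds

We treat disjoint groups first and then strengthen the bound for intersecting groups. The proof for two or three centers is deferred to Appendix A.

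**Theorem 1.** *Let $k\ge4$, $m=\lfloor k/2\rfloor$ and $h=\lfloor n^{1-1/m}/(8k)\rfloor\ge1$. With two disjoint groups, every deterministic algorithm for the gap problem makes more than $hn/32$ queries in the worst case. Consequently, a deterministic algorithm with a factor below $3$ needs $\Omega(n^{2-1/m})$ queries for fixed $k$, and $\Omega(n^2/\log n)$ queries for $k=2\lceil\log n\rceil$.*

Choosing $m>1/\delta$ excludes every running time of the form $f(k,t)\cdot n^{2-\delta}$.

**Construction overview and comparison with previous work.** In the supplier problem, a gap of $3$ comes from a bipartite graph between clients and facilities. In the center problem the facilities must also be served, and a facility that serves an optimal center is within twice the optimal radius of that center's whole cluster. The adversary must therefore hide the neighbors of an optimal center as well as the center itself.

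Adversaries that treat a point differently once it has been queried often appear in [3, 4, 2, 8]. Completing the answers to two metrics with different optima is also used in [2]. The following layered structure, and the strategies played on it, are what we add.

Partition $U$ into *layers* $C$, $A$ and $D$, ordered cyclically as $C\to A\to D\to C$. We call the points of $C$ *clients*. They will belong to no feasible set. An *arc* is a pair $(u,v)$ with $v$ in the layer after that of $u$. Distinct points are at distance $2$ inside $C$, at distance $2$ inside $A$, and at distance $1$ inside $D$. Each arc is either *marked* or *unmarked*, which fixes the distance between its ends:

| Arc | Marked | Unmarked |
|---|---|---|
| $(c,a)\in C\times A$ | 1 | 3 |
| $(a,y)\in A\times D$ | 1 | 2 |
| $(y,c)\in D\times C$ | 3 | 2 |

A *marked triangle* consists of three marked arcs $(c,a)$, $(a,y)$, $(y,c)$.

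**Lemma 2.** *If there is no marked triangle, these distances form a metric.*

*Proof.* All nonzero distances lie in $\{1,2,3\}$, so a violation of the triangle inequality has $d(u,w)=3$ and $d(u,v)=d(v,w)=1$. Exactly one of $u,w$ is a client, say $u$. Then $d(u,v)=1$ gives $v\in A$. Since $w\notin C$ and $d(v,w)=1$, we have $w\in D$. All three arcs are marked. ∎

Distances inside layers are fixed, so we may assume that only arcs are queried. In each proof, the adversary answers queries up to the stated budget. We then extend its answers to metrics $d_1$ and $d_3$ with optima $1$ and $3$, which the algorithm cannot tell apart. *Unqueried arcs are unmarked unless stated otherwise.* Since $n>k$, the optimum always lies between $1$ and $3$.

**Proof of Theorem 1.** Since $h\ge1$, we have $n\ge32$, and we can give each layer at least $n/4$ points. The groups are $A\cup D$ with requirement $k$, and $C$ with requirement $0$. The feasible sets are thus the $k$-subsets of $A\cup D$.

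*The adversary.* A point is *light* until $h$ queries involving it have been answered, and *heavy* afterwards. There is one rule:

> A queried arc $(u,v)$ is marked if and only if $u$ is heavy and $v$ is light at that moment.

Suppose that at most $hn/32$ queries are made. Then at most $n/16$ points become heavy, so each layer ends with more than $n/8\ge kh$ light points. Below, "light" and "heavy" refer to the final state unless stated otherwise.

Let $Z(u)$ be the set of points $v$ for which the arc $(u,v)$ was queried while $u$ was still light. Then $|Z(u)|\le h$, and

$$v\text{ is light and }v\notin Z(u)\quad\Longrightarrow\quad\text{the arc }(u,v)\text{ is marked or unqueried.}\tag{1}$$

To obtain $d_3$, mark every unqueried arc entering a light point of $C$. To obtain $d_1$, instead mark every unqueried arc entering a light point of $A\cup D$.

*Both are metrics.* Suppose that either has a marked triangle. If the triangle contains a heavy point, let $v$ be one that became heavy earliest, and let $(u,v)$ be the arc of the triangle entering it. The completions mark only arcs entering light points, so $(u,v)$ was marked in an answer. Then $u$ became heavy strictly before $v$, a contradiction.

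Hence all three points are light, and none of the three arcs was marked in an answer. But neither completion marks arcs entering all three layers. So there is no marked triangle, and Lemma 2 applies.

*The optimum of $d_3$ is $3$.* Let $S$ be feasible. There are more than $kh$ light clients, so some light client $c$ lies outside $\bigcup_{y\in S\cap D}Z(y)$. By (1), $d_3(y,c)=3$ for all $y\in S\cap D$. Since $c$ was never heavy, no arc leaving it is marked, so $d_3(c,a)=3$ for all $a\in A$. Thus $S$ has cost $3$.

*The optimum of $d_1$ is $1$.* Choose $a_1,\dots,a_m$ independently and uniformly among the light points of $A$. For a fixed client $c$,

$$\Pr[a_1,\dots,a_m\in Z(c)]\le(8h/n)^m\le1/n.$$

There are fewer than $n$ clients. So for some choice, every client $c$ has an $a_i\notin Z(c)$, and then $d_1(c,a_i)=1$ by (1). The same argument gives light points $y_1,\dots,y_m\in D$ such that every point of $A$ is at distance $1$ from one of them. All of $D$ is within distance $1$ of $y_1$. Any $k$-subset of $A\cup D$ containing these at most $2m\le k$ points has cost $1$.

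The consequences follow from Remark 1. For $k=2\lceil\log n\rceil$, note that $n^{-1/m}\ge1/2$. ∎

Next we allow the groups to intersect. A single center will now serve all of $A\cup D$, leaving $k-1$ centers to be hidden in $A$.

**Theorem 2.** *Fix $k\ge3$. With at most $2\log n+3k$ intersecting groups, every deterministic algorithm that solves the gap problem, or achieves a factor below $3$, makes $\Omega(n^{2-1/(k-1)})$ queries in the worst case.*

**Proof.** Put

$$j=k-1,\qquad q=\Big\lfloor\Big(\frac{n}{k+1}\Big)^{1/j}\Big\rfloor,\qquad N=q^j,\qquad h=\frac Nq,\qquad M=\Big\lfloor\frac{N}{2\cdot3^j}\Big\rfloor .$$

Take $n$ large enough that $h<M/2$. We show that $hM/8=\Omega(n^{2-1/j})$ queries do not suffice for the gap problem.

*The groups.* Let $|C|=M$ and $D=\{0,\dots,q-1\}^j$. The remaining points, at least $jN$ of them, form $A$. Choose disjoint sets $A_1,\dots,A_j\subseteq A$ of size $N$. Give each $a\in A_i$ a label $\ell(a)\in\{0,\dots,q-1\}$, using every label $h$ times in each $A_i$. For $y=(y_1,\dots,y_j)\in D$, define

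$$\Pi(y)=\bigcup_{i=1}^j\{a\in A_i:\ell(a)=y_i\}.$$

The group $U$ has requirement $0$, and the groups $D,A_1,\dots,A_j$ have requirement $1$. For each $i\le j$, each bit position $b\le\lceil\log q\rceil$ and each $\beta\in\{0,1\}$, we add the following group with requirement $1$:

$$\{y\in D:\text{bit }b\text{ of }y_i\text{ is }\beta\}\ \cup\ \{a\in A_i:\text{bit }b\text{ of }\ell(a)\text{ is not }\beta\}.$$

This is the usual bitwise equality test from set cover reductions. The number of groups is $1+k+2j\lceil\log q\rceil\le2\log n+3k$.

A feasible set must have the form $\{y,a_1,\dots,a_j\}$ with $y\in D$ and $a_i\in A_i$. Such a set meets both groups indexed by $(i,b)$ exactly when $y_i$ and $\ell(a_i)$ agree in bit $b$. Hence it is feasible exactly when $a_1,\dots,a_j\in\Pi(y)$.

*The adversary.* As before, a point becomes heavy once $h$ queries involving it have been answered. At most $M/4$ points ever become heavy.

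When a point $y\in D$ becomes heavy, the adversary gives it a *witness* $w(y)$. This is a client that is still light, is not yet a witness, and has not been queried with $y$. One exists, because the first two conditions together exclude at most $M/4$ clients and the third excludes at most $h$. The adversary then sets

$$B(w(y))=\Pi(y)\cup\{a\in A:(a,y)\text{ is marked}\}.$$

For a client $c$ that is not a witness, $B(c)=\emptyset$. Queries are answered according to the current state:

- $(a,y)\in A\times D$ is marked if and only if $y$ is light;
- $(y,c)\in D\times C$ is marked if and only if $y$ is heavy and $c=w(y)$;
- $(c,a)\in C\times A$ is marked if and only if $c$ is heavy and $a\notin B(c)$.

No arc entering $y$ becomes marked after $y$ turns heavy. Also, a witness is light when chosen, so at that time no arc leaving it is marked. The answers therefore satisfy the following property.

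> **(P)** If $c=w(y)$, then every marked arc $(a,y)$ has $a\in B(c)$, and no arc $(c,a)$ with $a\in B(c)$ is marked.

Whenever (P) holds, no marked triangle contains an arc $(y,w(y))$. From here on, "light" and "heavy" refer to the final state unless stated otherwise.

*The metric $d_3$.* Mark all arcs $(y,w(y))$, and all unqueried arcs entering light clients. This agrees with the answers, since $(y,w(y))$ was unqueried when the witness was chosen. Property (P) still holds, and no arc leaving a light client is marked. Hence there is no marked triangle.

Let $S=\{y,a_1,\dots,a_j\}$ be feasible. If $y$ is heavy, then each $a_i$ lies in $\Pi(y)\subseteq B(w(y))$, so $w(y)$ is at distance $3$ from all of $S$. If $y$ is light, then some light client was never queried with $y$, because $3M/4>h$. That client is at distance $3$ from $y$ and from all of $A$. Thus the optimum is $3$.

*The metric $d_1$.* For a client $c$, let $Z(c)$ consist of $B(c)$ and the points of $A$ that were queried with $c$ while $c$ was still light. For every $y$, we have $|\Pi(y)\cap A_i|=h$, and at most $h$ arcs entering $y$ were marked. Therefore $|Z(c)\cap A_i|\le3h=3N/q$.

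Choose $y^*$ uniformly in $D$. Given $y^*$, choose each $a_i^*$ independently and uniformly in $\Pi(y^*)\cap A_i$. The set $S^*=\{y^*,a_1^*,\dots,a_j^*\}$ is feasible, and $(a_1^*,\dots,a_j^*)$ is uniform in $A_1\times\dots\times A_j$. Hence

$$\Pr[y^*\text{ is heavy}]\le\frac14,\qquad\Pr[\exists c\in C:\ a_1^*,\dots,a_j^*\in Z(c)]\le M\Big(\frac3q\Big)^j\le\frac12 .$$

Fix an outcome in which neither event occurs. Starting again from the answers, mark all arcs entering $y^*$ and all arcs $(c,a)$ with $a\notin Z(c)$. Any of these arcs that was queried is already marked.

Property (P) still holds, because $y^*$ has no witness and $B(c)\subseteq Z(c)$. Every marked arc from $D$ to $C$ has the form $(y,w(y))$, so there is no marked triangle. The point $y^*$ is within distance $1$ of all of $A\cup D$, and every client is at distance $1$ from some $a_i^*$. Thus $S^*$ has cost $1$. ∎

With one center, every feasible solution is a $2$-approximation by the triangle inequality. Two centers already force a superlinear bound.

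**Theorem 3.** *For $k\in\{2,3\}$ and two disjoint groups, every deterministic algorithm that solves the gap problem, or achieves a factor below $3$, makes $\Omega(n^{3/2})$ queries in the worst case.*

**Other constraints and models.** The instances of Theorems 1 and 3 only forbid centers in $C$. The bounds therefore hold for $k$-center with forbidden centers, and for its matroid and knapsack generalizations [5].

The zero requirement can be removed by a device of Thejaswi [16]. Add to the group $C$ one point at distance $3$ from all others, raise that group's requirement to $1$, and allow one more center. Every solution of cost below $3$ must use the new point.

Finally, consider a deterministic streaming algorithm that makes $p$ passes, holds at most $s$ points, and evaluates distances only between points it holds. It makes at most $psn$ queries. For fixed $k\ge4$, beating factor $3$ therefore requires $ps=\Omega(n^{1-1/\lfloor k/2\rfloor})$. Factor $3+\epsilon$ is attainable in two passes with $s$ independent of $n$ [6].

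## 4 Approximation algorithms

We now show that Theorem 2 is nearly tight, that Theorem 3 has the right exponent for $k=2$, and that the restriction to deterministic algorithms is necessary. Both algorithms work for arbitrary groups.

**Theorem 4.** *For $k\ge2$ and $0<\epsilon\le1$, fair $k$-center has a deterministic $(2+\epsilon)$-approximation that makes $O(\epsilon^{-1}k\,n^{2-1/k}\log^{1/k}n)$ queries.*

**Algorithm overview.** Fix a radius $r$, and call two points *near* if their distance is at most $r$. We either find a small set $H$ such that every point is near a point of $H$, or prove that $\mathrm{OPT}>r$.

We split $U$ into $q$ cells and enumerate the cells containing $k-1$ of the centers. For each choice we keep a buffer of uncovered points and compare it with those cells. If some point is near many buffered points, it joins $H$. Otherwise any $k-1$ centers from those cells miss most of the buffer, and a halving argument tests each candidate for the last center with few queries.

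**Proof of Theorem 4.** Start with $H=\emptyset$ and the set of uncovered points $V=U$. While $N=|V|$ is at least $4k\log n$, run the following *phase*.

Put $q=\lfloor(N/(4k\log n))^{1/k}\rfloor\ge1$, and partition $U$ into $q$ cells of size at most $2n/q$. For each $\tau\in[q]^{k-1}$, let $X_\tau$ be the union of the cells listed in $\tau$, and create an empty buffer $B_\tau$. We use two operations.

- **Open$(x,Y)$** takes a set $Y$ of $q$ buffered points near $x$. It adds $x$ to $H$ and removes $Y$ from $V$ and from the buffers.
- **Restore** fills every buffer to size $2kq$ with points of $V$ not yet buffered in this phase. A point entering $B_\tau$ is queried against all of $X_\tau$. If the points run out, the phase ends at once. Otherwise, if some $x\in X_\tau$ is near $q$ points of $B_\tau$, Restore opens $x$ with those points and starts again.

Whenever Restore returns, we have, for every $\tau$,

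$$|B_\tau|=2kq,\quad\text{and each point of }X_\tau\text{ is near fewer than }q\text{ points of }B_\tau.\tag{2}$$

The phase is given in Algorithm 1. A tuple *misses* $v$ if none of its entries is near $v$.

```
Algorithm 1: One phase
 1  Restore
 2  for each x in U:
 3      Y ← ∅
 4      for each τ in [q]^(k−1):
 5          L ← all (k−1)-tuples of points of X_τ
 6          while L is not empty:
 7              choose v in B_τ \ Y missed by at least half of L
 8              query d(x,v)
 9              if d(x,v) > r: delete from L the tuples that miss v
10              else: add v to Y
11              if |Y| = q: Open(x,Y); Y ← ∅; Restore
12  stop and report "OPT > r"
```

*Line 7 is always possible.* At that line $|Y|<q$, so $|B_\tau\setminus Y|>(2k-1)q$. By (2), each tuple in $L$ misses all but at most $(k-1)q$ of these points, and hence at least half of them. By averaging, a suitable $v$ exists. Finding it needs no new queries. Buffers change only in lines 1 and 11, so $Y$ consists of buffered points whenever it is passed to Open.

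*Line 12 is correct.* Consider any $x_1,\dots,x_{k-1},x\in U$, with repetitions allowed. Choose $\tau$ with $x_1,\dots,x_{k-1}\in X_\tau$. In the iteration for $x$ and $\tau$, this tuple was deleted in line 9. The point $v$ responsible is at distance more than $r$ from all $k$ points. So no set of at most $k$ centers has cost at most $r$.

*Otherwise the phase halves $V$.* If it ends inside Restore, every point left in $V$ is buffered. Then $|V|\le2kq^k\le N/2$.

Once $|V|<4k\log n$, we add the remaining points to $H$. Every point is then near a point of $H$.

**Query complexity.** A phase makes three kinds of queries.

1. Each point enters a buffer at most once, which costs at most $2kNn/q$ queries in total.
2. Each query leading to line 9 at least halves $L$. There are at most $(k-1)\log n+1\le k\log n$ of them for each pair $(x,\tau)$. The total is at most $nq^{k-1}k\log n\le Nn/(4q)$.
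3. Each query leading to line 10 adds a point to $Y$. At most $N$ of these additions end in a removal from $V$, and fewer than $q$ are discarded for each $x$. The total is at most $N+nq\le2Nn/q$, since $q\le n$ and $q^2\le N$.

A phase thus makes $O(knN/q)$ queries and adds at most $N/q$ points to $H$, where

$$N/q\le2(4k)^{1/k}N^{1-1/k}\log^{1/k}n\le6N^{1-1/k}\log^{1/k}n.$$

Since $N$ halves between phases and $1-1/k\ge1/2$, these bounds sum geometrically. Hence $|H|=O(kn^{1-1/k}\log^{1/k}n)$. Computing $H$ and reading its rows takes $O(kn^{2-1/k}\log^{1/k}n)$ queries.

It remains to choose $r$. With $2kn$ queries, compute a $3$-approximation and its cost $R$, and return it if $R=0$. Otherwise try $r=i\epsilon R/3$ for $i=1,\dots,\lceil3/\epsilon\rceil$ until a set $H$ is produced. This happens no later than the first $r\ge\mathrm{OPT}$, so $r\le(1+\epsilon)\mathrm{OPT}$. Lemma 1 completes the proof. ∎

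The last result combines Lemma 1 with the successive sampling method of Mettu and Plaxton [14]. We include it to establish the separation.

**Theorem 5.** *A randomized algorithm always returns a $2$-approximation for fair $k$-center and makes $O(kn\log^2n)$ queries in expectation.*

**Proof.** Start with $V=U$ and $H=\emptyset$, and repeat the following round until $V$ is empty. Draw a sample $P$ of $\lceil k\log n\rceil+1$ independent uniform points of $V$, and read their rows. Find a set $X\subseteq U$ of at most $k$ points minimizing $r=\max_{v\in P}d(v,X)$, so that $r\le\mathrm{OPT}$. Read the rows of $X$, add $X$ to $H$, and delete from $V$ all points within distance $r$ of $X$. At the end, Lemma 1 gives cost at most $2\,\mathrm{OPT}$.

For a fixed set $X$, let $\rho_X$ be the least radius within which $X$ covers at least half of $V$. At least half of $V$ is at distance at least $\rho_X$ from $X$. By a union bound over at most $n^k$ sets, with probability at least $1/2$ the sample contains such a point for every $X$. In that case $r\ge\rho_X$ for the chosen $X$, and the round at least halves $V$. The expected number of rounds is therefore $O(\log n)$, and each makes $O(kn\log n)$ queries. ∎

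## 5 Related work

Our results connect fair clustering with the query complexity of metric problems.

Kleindessner, Awasthi and Morgenstern [13] introduced fair $k$-center for data summarization. For disjoint groups, factor $3$ follows from the matroid center algorithm of Chen, Li, Liang and Wang [5], and Jones, Nguyen and Nguyen [12] obtained it by a fast matching algorithm. Gadekar, Gionis and Thejaswi [9] extended the factor to suppliers and to intersecting groups.

Chuzhoy et al. [7] proved that beating $3$ is NP-hard for $k$-center with costs. Angelidakis, Sergeev and Westermark [1] noted the consequence for forbidden centers and matroid center, and Thejaswi [16] derived it for fair $k$-center with positive requirements. These hardness results need $k$ to grow and do not bound the number of distance evaluations.

Bateni et al. [2] proved an $\Omega(nk)$ query bound for $k$-center, and stronger bounds for dynamic algorithms facing an adversary that chooses the metric adaptively. The closest static results concern other objectives. Chang showed that beating factor $4$ for $1$-median takes $\Omega(n^2)$ deterministic queries [3], and established the trade-off for larger factors [4]. Narayanan [15] gave analogous bounds for $1$-center with outliers, and Costa and Farokhnejad [8] separated deterministic from randomized $k$-median. Those objectives sum or count over points, and no constant factor is attainable deterministically with $O(n)$ queries for fixed $k$. Fair $k$-center behaves differently: its complexity jumps from linear to almost quadratic at the single factor $3$. Distance queries for fair $k$-center are also studied in [10], in a different model where each point's ranking of the others is free.

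## 6 Conclusions, limitations and open problems

**Conclusions.** The factor $3$ of [9] cannot be improved for fair $k$-center by any deterministic algorithm running in time $f(k,t)\cdot n^{2-\delta}$, even with two disjoint groups. With intersecting groups, every fixed factor in $(2,3)$ has deterministic query exponent $2-1/k-O(1/k^2)$. For $k=2$, the query complexity is determined up to a factor $O(\sqrt{\log n})$.

**Limitations.** The lower bounds concern deterministic algorithms with oracle access to a general metric. They do not address the question of [9] for algorithms allowed quadratic time. Theorems 4 and 5 bound queries only: as written, both algorithms enumerate $n^{O(k)}$ sets of centers.

**Open problems.** For $k\ge3$, the exact exponent remains undetermined. The first case is $k=3$, where it lies between $3/2$ and $5/3$. We also do not know whether disjoint groups need polynomially fewer queries than intersecting groups, as the difference between Theorems 1 and 2 suggests.

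## A Proof of Theorem 3

Let $n\ge25$ and $h=\lfloor\sqrt n/5\rfloor$. Use layers of at least $n/4$ points each, and the groups from Theorem 1. We show that $T<hn/8$ queries do not suffice for the gap problem.

*The adversary.* All points of $A\cup D$ start *active*. A queried arc entering $v\in A\cup D$ is marked if and only if $v$ is active. Once $h$ arcs entering $v$ are marked, $v$ *retires* permanently. For $y\in D$, let

$$R(y)=\{c\in C:\ (c,a)\text{ and }(a,y)\text{ are marked for some }a\in A\}.$$

Throughout the interaction, $|R(y)|\le h^2$.

The first $h^2$ queried arcs leaving a point $y\in D$ are unmarked. Immediately after the last of them, $y$ becomes *exposed*. At that moment $y$ retires, and so does every $a$ for which $(a,y)$ is marked. Later answers therefore cannot change $R(y)$. Each further queried arc $(y,c)$ is marked if and only if $c\notin R(y)$. The answers thus contain no marked triangle.

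*The metric $d_3$.* Mark every unqueried arc $(y,c)$ with $c\notin R(y)$. This creates no marked triangle. A point of $A$ is at distance less than $3$ from at most $h$ clients. A point $y\in D$ is at distance less than $3$ from at most $h^2+|R(y)|\le2h^2$ clients. Since $k\cdot2h^2\le6n/25<|C|$, every feasible set has cost $3$.

*The metric $d_1$.* At most $T/h$ points retire by receiving $h$ marked arcs. At most $T/h^2$ points are exposed, and each exposure retires at most $h$ points of either layer. So each of $A$ and $D$ has at most $2T/h<n/4$ retired points, and there are points $a^*\in A$ and $y^*\in D$ that remain active.

Starting again from the answers, mark all arcs entering $a^*$ or $y^*$. Those that were queried are already marked. If $y$ is exposed, then $y\ne y^*$, and $(a^*,y)$ is unmarked because otherwise $a^*$ would have retired. Hence $R(y)$ is unchanged for every exposed $y$. Every marked arc $(y,c)$ has $y$ exposed and $c\notin R(y)$, so there is no marked triangle.

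Finally, $a^*$ is at distance $1$ from all of $C$, and $y^*$ is within distance $1$ of all of $A\cup D$. Any $k$-subset of $A\cup D$ containing both has cost $1$. Remark 1 gives the bound for approximation algorithms. ∎
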